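# REPLAY THE RUNNER-UP: HOW MANY REASONING MODES CAN A GRPO GROUP SUSTAIN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning with verifiable rewards (RLVR) tends to concentrate a policy on one of several correct reasoning modes. A recent remedy, SCARS, reserves two of the five rollouts in each GRPO group for modes that have rarely been seen. We ask how many modes such a budget can keep alive. We work in the tabular softmax model, with $r$ on-policy rollouts and $b$ successful replays per group and a constant learning rate $\eta$. First, we find the exact temperature threshold for the SCARS allocation rule. At the published parameters the rule collapses to one mode almost surely. Second, rules that favor less probable modes can sustain $1+\lfloor b/(r-1)\rfloor$ modes and no more. Third, the best unrestricted rule has a sharp transition: it sustains one mode if $b<r-1$, and $\exp(\Theta(1/\eta))$ modes if $b\ge r-1$. A rule attaining this order gives priority to the *most* probable mode that has fallen behind the leaders. The published split lies exactly at the transition.

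## 1 INTRODUCTION

A binary verifier gives every correct response the same reward, but training does not treat them equally. Frequent responses are reinforced more often and become more frequent still. Anonymous (2027) formalizes this in a tabular softmax model, proving almost sure collapse to one correct response under Robbins–Monro step sizes.

That paper then proposes SCARS. Each group for GRPO (Shao et al., 2024) contains three *root* rollouts, sampled from the policy, and two rollouts restarted from stored prefixes. A mode with $s$ recorded successes is chosen for a restart with probability proportional to $s^{-1/\kappa}$, where $\kappa=1/2$. All five rollouts share one baseline. The method is evaluated experimentally, and its dynamics in the tabular model are not analyzed. This leaves a basic question:

*How many correct modes can be kept alive by choosing what goes into a fixed number of slots of each group?*

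The answer depends on the shared baseline. When accuracy is high, a group that produces an update almost always has exactly one failure. Of its $r$ root rollouts, $r-1$ reinforce whatever is already likely, and the $b$ replays must compete with them. Spreading the replays over the rare modes leaves each of them too slow to catch the leader. Concentrating them on the runner-up works much better. Once the runner-up catches up, two modes share the root rollouts, and both become easier for a third to catch.

Our contributions are as follows.

- We determine when the SCARS allocation rule collapses, apart from one boundary temperature (Theorem 1). With three root rollouts and $\kappa=1/2$, it collapses however many replays are added.
- We find the exact capacity of rules that favor less probable modes (Theorem 2), and prove limits that hold for every rule (Theorem 3).
- We give a rule that keeps exponentially many modes nearly equiprobable whenever $b\ge r-1$ (Theorem 4). Its budget is optimal, and so is the order of its exponent.

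## 2 RELATED WORK

**Collapse and its remedies.** Sinha et al. (2026), Lochab et al. (2026) and Anonymous (2027) analyze the amplification of differences between equally rewarded outcomes. Jin et al. (2026) note that a group update shifts the log-odds of two correct modes in proportion to the difference of their counts, which is also our starting point. The retention guarantees we know of change the objective. They use inverse-probability rewards (Sinha et al., 2026), a balancing regularizer (Huang et al., 2026), or a separate likelihood loss on stored solutions (d'Aliberti et al., 2026). The last is the closest result. In an idealized fixed-buffer analysis, uniform replay through that loss keeps every stored mode's probability away from zero.

**Replay inside the group.** RLEP (Zhang et al., 2025), LUFFY (Yan et al., 2025) and SCARS instead put off-policy rollouts into the reward group. Li et al. (2026) compare the two designs empirically. We know of no earlier retention guarantee or capacity bound for the second design. It behaves differently from the first: by Theorem 2, uniform replay can now lose every mode but one.

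**Urns and scheduling.** Without replay, the correct logits form an urn with exponential feedback, for which monopoly is classical (Rubin's argument in Davis, 1990). Kaur (2018) studies urns with inverse-power weights, like the SCARS counts taken alone. Helping only the lowest particle is the mechanism of the Atlas model (Banner et al., 2005). Our positive result borrows the max-weight principle of Tassiulas and Ephremides (1992) and the exponential potentials of balanced allocation (Peres et al., 2015).

## 3 WHY DOES COVERAGE-AWARE REPLAY STILL COLLAPSE

We first describe the model. We then treat the SCARS rule, the rules that favor less probable modes, and arbitrary rules, in that order.

### 3.1 GRPO with replay slots

Fix a prompt with finitely many responses. There are $K\ge2$ correct responses, called *modes*, and at least one incorrect response. The policy is $\pi=\operatorname{softmax}(\theta)$. Write $x\in\mathbb R^K$ for the logits of the modes, $p=\operatorname{softmax}(x)$ for the distribution conditional on success, and $F$ for the probability of failure.

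At each iteration an *allocation rule* chooses $b\ge1$ modes to replay, with repetition allowed. It may use the whole history and its own randomness. Let $bq_v$ be the conditional expected number of replays of mode $v$. Then $r\ge2$ root rollouts are drawn independently from $\pi$. The $G=r+b$ responses $Y_1,\dots,Y_G$ give the update

$$\theta\leftarrow\theta+\frac\eta G\sum_{\ell=1}^G\widehat A_\ell\,\nabla_\theta\log\pi(Y_\ell).\tag{1}$$

Here $\widehat A_\ell$ is the binary reward minus the group mean, divided by the group standard deviation. A group is *effective* if it contains a failure. Other groups leave $\theta$ unchanged. A subscript $n$ denotes the state after $n$ effective groups. Throughout,

$$a=r-1,\qquad g=a+b=G-1,\qquad h=\frac{\eta}{G\sqrt{G-1}}.$$

A group with one failure contains $a$ correct root rollouts and $b$ replays, and each raises its mode's logit by $h$.

Equation (1) is the update analyzed by Anonymous (2027), with replay slots added and the constant learning rate used in that paper's experiments. A replay represents a prefix whose continuation succeeds in its own mode, or a complete stored response.

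**Definition 1.** Training *collapses* if $p_n$ converges to a vertex $e_i$ of the simplex. A rule *sustains* $K$ modes if, from every initial state, $\limsup_n\min_vp_{n,v}>0$ almost surely.

This weak definition makes the impossibility results stronger. Our positive results prove more than it requires.

### 3.2 The temperature threshold of SCARS

The *SCARS rule* keeps counts $s_v$, initially at least one. Every occurrence of mode $v$, in any group, increases $s_v$ by one. The replays are drawn independently with $q_v\propto s_v^{-1/\kappa}$, where $\kappa>0$.

**Theorem 1 (collapse under inverse-count allocation).** *Consider the SCARS rule with any $\eta>0$ and any initial state. If $Ka\ge g$, training collapses almost surely for every $\kappa$. If $Ka<g$, let*

$$\kappa_c=\frac{\log(1+K/g)}{-\log(1-Ka/g)}.\tag{2}$$

*Then collapse has probability one when $\kappa>\kappa_c$, and probability zero when $\kappa<\kappa_c$.*

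The proof is in Appendix A.3. The published parameters fail for two separate reasons. The split $(r,b)=(3,2)$ has $Ka\ge g$ for all $K\ge2$, so no temperature helps. Also, $\log(1+u)<u$ and $-\log(1-au)>au$ give $\kappa_c<1/a$. With $r=3$ and $\kappa=1/2$, therefore, no number of replays helps.

### 3.3 The capacity of rare-first rules

Counts only estimate how likely each mode is, so one might hope to do much better with the true probabilities. Call a rule *rare-first* if $p_u<p_v$ always implies $q_u\ge q_v$. Examples are uniform replay, sampling by any negative power of $p$, and always replaying a least probable mode.

**Theorem 2 (rare-first capacity).** *Let $\eta>0$.*

1. *If $K\le1+b/a$, giving all replays to a least probable mode ensures $\inf_n\min_vp_{n,v}>0$ almost surely.*
2. *If $K>1+b/a$, every rare-first rule collapses almost surely.*
3. *In the second case, fix $\Gamma>g/\big(a-\frac b{K-1}\big)$. There are $c,\zeta>0$, depending only on $r,b,K,\Gamma$, with the following property. If $F_0\le\zeta$ and $p_{0,i}\ge\Gamma p_{0,v}$ for all $v\ne i$, then every rare-first rule gives $p_n\to e_i$ with probability at least $1-Ke^{-c/\eta}$.*

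One mode beyond capacity thus causes the loss of all modes but one. Part 3 shows that the collapse need not wait for a rare fluctuation. Take $a=b$, large $K$, high accuracy and small $\eta$. A mode slightly more than twice as likely as each competitor then wins with high probability. Appendix A.2 contains the proof.

### 3.4 Limits on every rule

**Theorem 3 (universal limits).** *Consider any allocation rule and any initial state.*

1. *If $b<a$, training collapses almost surely.*
2. *If $\eta\le1$ and $\log K\ge8\log^2(4g)/h$, then almost surely $\min_vp_{n,v}\to0$ exponentially fast in $n$.*

The two parts are proved in Appendices A.2 and A.4.

## 4 METHOD

We now give a rule, *runner-up replay*, that works at every budget not excluded by Theorem 3(1). It uses the current probabilities of the modes, as rare-first rules may, and leaves update (1) unchanged. Fix a tolerance $\delta\in(0,1/50]$ and put $\lambda=1/(100gh)$.

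### 4.1 Step 1. Measuring deficits

Rank the modes so that $p_{(1)}\ge\dots\ge p_{(K)}$. The *deficit* of rank $j$ is its distance below a smooth maximum of the logits:

$$d_j=M-x_{(j)},\qquad M=\frac1\lambda\log\sum_ve^{\lambda x_v}.\tag{3}$$

Deficits depend only on ratios of probabilities.

### 4.2 Step 2. Allocating the replays

Give all $b$ replays to a rank

$$J\in\arg\max_j\big\{\lambda\min(d_j,\delta)-8\log j\big\}.\tag{4}$$

Because deficits are capped at $\delta$, a mode gains no priority by falling further behind. Among modes whose deficit has reached the cap, the rule prefers the most probable.

**Theorem 4 (near-uniform coverage).** *Let $b\ge a$. Under runner-up replay, from any initial state, almost surely*

$$\limsup_{N\to\infty}\frac1N\,\#\Big\{n<N:\ \frac{\max_vp_{n,v}}{\min_vp_{n,v}}>e^\delta\Big\}\le12K^9\exp\Big(-\frac{\delta}{100gh}\Big).\tag{5}$$

The proof is in Appendix A.5. Accuracy still tends to one, as it does under every rule (Lemma 1).

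## 5 CONSEQUENCES

**Capacity.** Let $K^*$ be the largest number of modes that some rule sustains, with $K^*=1$ if no $K\ge2$ can be sustained.

**Corollary 1.** *If $b<r-1$, then $K^*=1$. If $b\ge r-1$ and $\eta\le1$, then*

$$\frac1{45000\,gh}-1\le\log K^*\le\frac{8\log^2(4g)}h.$$

*In the second case, $K^*=\exp(\Theta(1/\eta))$ as $\eta\to0$ with $r,b$ fixed.*

*Proof.* Theorem 3 gives the upper bounds. For the lower bound, take $\delta=1/50$ and the largest $K$ for which the right side of (5) is below one. The bound is trivial if no $K\ge2$ qualifies. ∎

For three root rollouts and two replays, the results compare as follows.

| Allocation | Modes sustained |
|---|---|
| SCARS rule, any temperature | $1$ |
| Best rare-first rule | $2$ |
| Runner-up replay | $\exp(\Theta(1/\eta))$ |

**Stored probabilities and clipping.** SCARS weights a retrieved prefix by a clipped importance ratio, and prefers recent records. To model this, store each correct root rollout with its iteration $t$ and its probability at that time. Each mode starts with a finite nonempty set of records. A replay retrieves a record of its mode with probability proportional to $e^{t/\tau_{\rm rec}}$, for a constant $\tau_{\rm rec}>0$. Its term in (1) is multiplied by $\tilde\rho=\rho\,\mathbf 1\{\rho\le1+\delta_{\rm clip}\}$, where $\rho$ is the current probability divided by the stored one.

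**Proposition 1.** *Suppose $0<b\,\delta_{\rm clip}\le a$, as holds for the published value $\delta_{\rm clip}=0.2$. On the event $F_n\to0$, almost surely only finitely many effective groups contain a ratio other than one. The almost sure conclusions of Theorems 1–4 therefore hold almost surely on this event.*

The proof is in Appendix A.6.

**Scope.** These results concern the long-run behavior of a tabular model, and we report no experiments. They do not contradict the gains measured for SCARS over three epochs. The model omits shared parameters, adaptive optimizers and KL penalties. It also omits failed continuations, on which the segment-wise credit of SCARS would add a further term to (1). We leave open the case $\kappa=\kappa_c$ and the constant in the capacity exponent.

## 6 CONCLUSION

When replays share a baseline with on-policy rollouts, the number of modes they protect depends sharply on the allocation. Favoring the less probable modes requires $r-1$ replay slots for each additional mode. Helping the nearest challenger first requires $r-1$ slots in total, up to exponentially many modes, and no rule succeeds with fewer. In this model the budget of SCARS is exactly sufficient, although its allocation rule collapses.

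## REFERENCES

Anonymous. Rethinking diversity in RLVR: From policy entropy to semantic coverage. Submission to ICLR, 2027.

A. Banner, R. Fernholz, and I. Karatzas. Atlas models of equity markets. *Annals of Applied Probability*, 2005.

L. G. d'Aliberti, M. Abdulhai, S. Druchyna, P. Henderson, and M. Horta Ribeiro. Measuring and mitigating solution mode collapse in RLVR. arXiv:2610.11064, 2026.

B. Davis. Reinforced random walk. *Probability Theory and Related Fields*, 1990.

Q. Huang, T. Xu, and M. Li. All work and no play makes Jack a dull boy: Understanding and preventing catastrophic strategy collapse in RLVR. arXiv:2610.02835, 2026.

H. Jin, M. Hamdaqa, and D. Precup. Exploration-preserving policy optimization. arXiv:2610.04011, 2026.

G. Kaur. Negatively reinforced balanced urn schemes. arXiv:1808.00796, 2018.

W.-Z. Li, S. Galhotra, and C. Cardie. Preserving reasoning diversity in reinforcement learning with verifiable rewards via adaptive replay. arXiv:2610.24236, 2026.

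A. Lochab, B. Li, and R. Zhang. Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365, 2026.

Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 2015.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

A. Sinha, S. Elango, and D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.

L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 1992.

J. Yan et al. Learning to reason under off-policy guidance. arXiv:2504.14945, 2025.

H. Zhang et al. RLEP: Reinforcement learning with experience replay for LLM reasoning. arXiv:2507.07451, 2025.

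## APPENDIX A. COMPLETE THEORETICAL ANALYSIS

Appendix A.1 reduces the process to groups with one failure. Appendices A.2–A.4 prove Theorems 1–3, Appendix A.5 proves Theorem 4, and Appendix A.6 proves Proposition 1.

Two standard facts are used repeatedly. The *strong law* says that a martingale whose increments have uniformly bounded conditional variances is $o(n)$ almost surely. *Lévy's zero–one law* says that the conditional probability of an event, given the history, converges almost surely to its indicator.

### A.1 Notation and reduction

We have $\nabla\log\pi(Y)=e_Y-\pi$, and the advantages sum to zero. So (1) adds $(\eta/G)\sum_\ell\widehat A_\ell e_{Y_\ell}$ to $\theta$. In a group with $f\ge1$ failures, each correct response has advantage $\sqrt{f/(G-f)}$. Correct logits never decrease, and incorrect logits never increase. The correct logits gain in total

$$\frac\eta G\sqrt{f(G-f)}\in[gh,\ \eta/2].\tag{6}$$

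Number the iterations from zero, and let $T_n$ be the number completed at the end of the $n$th effective group. Given the history $\mathcal G_n$ at that point, the wait $T_{n+1}-T_n$ is geometric with parameter $\varepsilon_n=1-(1-F_n)^r\le rF_n$. In particular, there are infinitely many effective groups.

Let $\mathcal H_n\supseteq\mathcal G_n$ also record this wait and the ineffective groups within it. Write $\mathbb E_n$ for expectation given $\mathcal H_n$. Whether a group is effective depends only on its root rollouts. Hence, given $\mathcal H_n$, the allocation $q$ for the next effective group is known, and its replays have mean $bq$ and are independent of its root rollouts.

Call an effective group *regular* if it has exactly one failure. Its $a$ correct root rollouts are then independent draws from $p_n$. If $Z_v$ counts the occurrences of $v$ in a regular group, then

$$x_{n+1}=x_n+hZ,\qquad\sum_vZ_v=g,\qquad\mathbb E_nZ_v=ap_{n,v}+bq_v.\tag{7}$$

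The *regular process* is obtained by conditioning each effective group, as it occurs, to be regular.

**Lemma 1.** *In both the original and the regular process, $F_n$ is nonincreasing and $F_n\le Ce^{-c_0n}$. Here $c_0=gh/K$, and $C$ depends only on the initial logits. An event that is almost sure for the regular process continued from every finite history is almost sure for the original process.*

*Proof.* Monotonicity follows from the signs of the updates. By (6), the mean $\bar x_n$ of the correct logits is at least $\bar x_0+c_0n$. Also $F_n\le e^{-\bar x_n}\sum_{j\text{ incorrect}}e^{\theta_{0,j}}$, which gives the bound.

Condition on the position of the first failure in a group. Each later root rollout fails with probability $F_n$, so the group is irregular with probability at most $rF_n$. The original process can thus be coupled with one that is regular after $N$ effective groups, so that they differ with probability at most $\sum_{n\ge N}rCe^{-c_0n}$. Let $N\to\infty$. ∎

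In Appendices A.2–A.5 we work with the regular process unless stated otherwise.

### A.2 Escape of a leading mode

Fix a mode $i$ and $\sigma\in(0,1]$. Put $\mu=\sigma/g^2$ and $\alpha=\mu/h$. The *lead* of $i$ is $x_i-\max_{v\ne i}x_v$. Define

$$W_n=\sum_{v\ne i}e^{\alpha(x_{n,v}-x_{n,i})},\qquad\omega_v=\frac{e^{\alpha(x_{n,v}-x_{n,i})}}{W_n},\qquad\Delta_n=\mathbb E_nZ_i-\sum_{v\ne i}\omega_v\,\mathbb E_nZ_v.$$

**Lemma 2.** *If $\Delta_n\ge2\sigma$, then*

$$\mathbb E_nW_{n+1}\le(1-\mu\sigma)W_n.\tag{8}$$

*Let $S\ge N$ be a stopping time, possibly infinite. Suppose that $\Delta_n\ge2\sigma$ for $N\le n<S$ as long as the lead has stayed at least $\gamma$ since time $N$. Then*

$$\Pr(p_n\to e_i\text{ or }S<\infty\mid\mathcal H_N)\ge1-e^{\alpha\gamma}W_N.$$

*Proof.* We have $W_{n+1}/W_n=\sum_{v\ne i}\omega_ve^{\mu(Z_v-Z_i)}$ and $\mu|Z_v-Z_i|\le\mu g\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the expected ratio is at most $1-\mu\Delta_n+\mu^2g^2$. This proves (8).

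Stop at $S$ or when the lead first falls below $\gamma$. In the latter case $W>e^{-\alpha\gamma}$. By the maximal inequality for nonnegative supermartingales, this case has probability at most $e^{\alpha\gamma}W_N$. On paths that never stop, supermartingale convergence shows that $(1-\mu\sigma)^{-n}W_n$ stays bounded. So $W_n\to0$ on those paths, which means $p_n\to e_i$. ∎

**Proposition 2.** *Suppose that $\sum_{v\ne i}\omega_vq_v\le\chi$ always holds, for every $i$ and $\sigma$. If $a>b\chi$, training collapses almost surely.*

*Proof.* If the lead is at least $\gamma>0$, then $p_i\ge e^\gamma/(e^\gamma+K-1)$ and $p_v\le e^{-\gamma}p_i$ for $v\ne i$. Therefore

$$\Delta_n\ge a\,\frac{e^\gamma-1}{e^\gamma+K-1}-b\chi.\tag{9}$$

Take $\sigma=\min\{1,(a-b\chi)/4\}$, and choose $\gamma$ so that the right side is at least $2\sigma$. Choose $L$ with $K(1-\mu\sigma)^L\le e^{-\alpha\gamma}/4$.

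Condition on $\mathcal G_N$ and let $i$ be a most probable mode, so that $W_N\le K$. Let $\Pr^*$ be the law in which every correct root rollout of the next $L$ effective groups is forced to equal $i$. All other transition probabilities are unchanged. Under $\Pr^*$ we have $\Delta_n\ge a-b\chi$ at these groups. By (8) and Markov's inequality,

$$\Pr{}^*\big(W_{N+L}\le e^{-\alpha\gamma}/2\big)\ge1/2.$$

Along each forced path, $p_i\ge e^{-Lbh}/K$. Up to time $T_{N+L}$, the unforced law is therefore at least $c=(e^{-Lbh}/K)^{aL}$ times $\Pr^*$. Lemma 2 now gives $\Pr(\text{collapse}\mid\mathcal G_N)\ge c/4$ for every $N$. Lévy's zero–one law completes the proof. ∎

*Proof of Theorem 3(1).* Apply Proposition 2 with $\chi=1$. ∎

*Proof of Theorem 2.* **Part 1.** Each regular group raises $\bar x$ by $gh/K\ge ah$. If $x_{\max}-x_{\min}\ge bh$, the maximum rises by at most $ah$, so $x_{\max}-\bar x$ does not increase. Otherwise $x_{\max}-\bar x\le(b+g)h$ after the update. Hence $x_{\max}-x_{\min}\le K(x_{\max}-\bar x)$ stays bounded.

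**Part 2.** For a rare-first rule, $(\omega_u-\omega_v)(q_u-q_v)\le0$ for all $u,v\ne i$. Summing over pairs gives $\sum_{v\ne i}\omega_vq_v\le1/(K-1)$. Apply Proposition 2 with $\chi=1/(K-1)$.

**Part 3.** Here we use the original process. Choose $\gamma$ with $g/(a-b\chi)<e^\gamma<\Gamma$. The right side of (9) is then positive, so it is at least $2\sigma$ for some $\sigma\in(0,1]$.

An irregular group has probability at most $r\zeta$. By (6), it multiplies $W$ by at most $e^{\alpha\eta/2}=e^{\mu G\sqrt g/2}$, which does not depend on $\eta$. For small enough $\zeta$, inequality (8) thus holds with $\mu\sigma/2$ in place of $\mu\sigma$. The proof of Lemma 2 bounds the probability that $p_n\not\to e_i$ by $e^{\alpha\gamma}W_0\le K(e^\gamma/\Gamma)^\alpha$. Finally, $\alpha=\mu G\sqrt g/\eta$. ∎

### A.3 Dynamics under inverse-count allocation

Put $\beta=1/\kappa$ and $Q_v(s)=s_v^{-\beta}/\sum_us_u^{-\beta}$. Counts also change in ineffective groups, so we write $s(t),p(t),q(t),\varepsilon(t)$ for the values at iteration $t$. All norms are $\ell^1$ norms.

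We first find the rates at which the counts grow when mode $i$ dominates. We seek a vector $z=z^{(i)}$ with

$$z=re_i+bQ(z),\qquad z_v=y\ \ (v\ne i),\qquad z_i=G-(K-1)y.\tag{10}$$

This is equivalent to $\psi(y)=b$, where

$$\psi(y)=y\Big[K-1+\Big(\frac y{G-(K-1)y}\Big)^\beta\Big].$$

On $[0,G/K]$ the function $\psi$ increases strictly from $0$ to $G$. So there is a unique solution $y\in(0,G/K)$.

At $p=e_i$ and $q=Q(z)$, equation (7) gives, for each $v\ne i$,

$$\mathbb E_n(Z_i-Z_v)=(z_i-1)-y=g-Ky=:\Delta^*.$$

The sign of $\Delta^*$ is that of $\psi(g/K)-b$. Substituting gives

$$\operatorname{sign}\Delta^*=\operatorname{sign}\big[(1+K/g)^{-\beta}-(1-Ka/g)\big].\tag{11}$$

**Lemma 3.** *Let $B_i(t)=t^{-1}\sum_{t'<t}(1-p_i(t'))$. There are deterministic constants $q_{\min},C_1>0$ such that, almost surely, $\min_vq_v(t)\ge q_{\min}$ for all large $t$, and*

$$\|q(t)-Q(z^{(i)})\|\le C_1B_i(t)+o(1)\quad\text{for every }i.$$

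*Proof.* At each iteration, designate one mode of minimum count. The first replay selects it with probability at least $1/K$. Any $K$ such selections raise the minimum count by at least one. The strong law gives $\liminf_t\min_vs_v(t)/t\ge K^{-2}$. Put $c_1=\min\{y,1/(2K^2)\}$. Eventually $c_1t\le s_v(t)\le2Gt$ for all $v$, so we may take $q_{\min}=(c_1/2G)^\beta/K$.

The conditional mean of $s(t+1)-s(t)$ is $(r-\varepsilon(t))p(t)+bQ(s(t))$. Let $\xi(t)$ be the martingale formed by the deviations from these means, and put $\tilde s(t)=s(t)-\xi(t)$. Azuma's inequality and the Borel–Cantelli lemma give $\xi(t)=O(t^{2/3})$ almost surely. For large $t$, the points $s(t)$, $\tilde s(t)$ and $tz$ therefore lie in the convex set $\mathcal D_t=\{s:\min_vs_v\ge c_1t\}$.

Differentiation gives

$$\frac{\partial Q_v}{\partial s_u}=\frac{\beta Q_u}{s_u}\big(Q_v-\mathbf 1\{u=v\}\big).$$

Thus $Q$ is $2\beta/(c_1t)$-Lipschitz on $\mathcal D_t$. For large $t$, the Jacobian of $\Psi(s)=s+bQ(s)$ on $\mathcal D_t$ has nonnegative entries and column sums one. Hence $\Psi$ is 1-Lipschitz there.

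By the Lipschitz bound on $Q$, its scale invariance, and (10),

$$\tilde s(t+1)=\Psi(\tilde s(t))+(r-\varepsilon(t))p(t)+O(t^{-1/3}),\qquad(t+1)z=\Psi(tz)+re_i.$$

Subtracting yields

$$\|\tilde s(t+1)-(t+1)z\|\le\|\tilde s(t)-tz\|+2r(1-p_i(t))+\varepsilon(t)+O(t^{-1/3}).$$

Since $\varepsilon(t)\to0$, summation gives $\|s(t)-tz\|\le2rtB_i(t)+o(t)$. The claim follows with $C_1=4r\beta/c_1$. ∎

The next lemma shows that, infinitely often, the whole past is at most a constant multiple of the next expected wait.

**Lemma 4.** *Almost surely, $\varepsilon_nT_n\le C_0:=2/c_0$ for infinitely many $n$.*

*Proof.* Given $\mathcal G_n$, the variable $\varepsilon_n(T_{n+1}-T_n)$ has mean one and variance at most one. So the averages of these variables converge to one. On a path where $\varepsilon_nT_n>C_0$ for all large $n$, we eventually have

$$\log T_{n+1}-\log T_n\le\frac{T_{n+1}-T_n}{T_n}\le\frac{\varepsilon_n(T_{n+1}-T_n)}{C_0}.$$

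Then $\log T_n\le(c_0/2+o(1))n$. Lemma 1 gives $\varepsilon_nT_n\to0$, a contradiction. ∎

*Proof of Theorem 1.* By (11), it suffices to show that collapse has probability zero if $\Delta^*<0$ and probability one if $\Delta^*>0$.

**The case $\Delta^*<0$.** On the event $p_n\to e_i$ we have $B_i(t)\to0$, and Lemma 3 gives $q(t)\to Q(z^{(i)})$. By the strong law, $(x_{n,i}-x_{n,v})/n\to h\Delta^*<0$ for $v\ne i$. This contradicts $p_n\to e_i$, so the event is null.

**The case $\Delta^*>0$.** Set

$$\sigma=\min\{1,\Delta^*/4\},\qquad\zeta=\sigma/g,\qquad\zeta'=\frac{\zeta}{1+4C_1},\qquad\gamma=\log(K/\zeta').$$

A lead of at least $\gamma$ implies $1-p_i\le\zeta'$. Moreover,

$$1-p_i\le\zeta\ \text{ and }\ \|q-Q(z^{(i)})\|\le\zeta\quad\Longrightarrow\quad\Delta_n\ge\Delta^*-2g\zeta\ge2\sigma.\tag{12}$$

Call iteration $t$ *good* if $\min_vq_v(t)\ge q_{\min}$ and $\|q(t)-Q(z^{(i)})\|\le C_1B_i(t)+\zeta/2$ for all $i$. Let $E_N$ be the event that some iteration $t\ge T_N$ is not good. By Lemma 3, these events decrease to a null event. Applying Lévy's law to each fixed $E_m\supseteq E_N$ shows that $\Pr(E_N\mid\mathcal G_N)\to0$ almost surely.

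We claim that there is a constant $c>0$ such that

$$\Pr(\text{collapse or }E_N\mid\mathcal G_N)\ge c\quad\text{whenever }\varepsilon_NT_N\le C_0\text{ and }\varepsilon_N\le1/2.\tag{13}$$

With Lemma 4, this gives $\limsup_N\Pr(\text{collapse}\mid\mathcal G_N)\ge c$. Lévy's law then proves the theorem.

To prove (13), let $i$ be a most probable mode at time $N$. Choose $L$ with $Ke^{-\mu gL}\le e^{-\alpha\gamma}/2$. We require three events in succession. An iteration that is not good already puts us in $E_N$, so it counts as success at every stage.

*Building a lead.* For each of the next $L$ effective groups, require that the wait is at most $2/\varepsilon_n$ and that all $g$ correct responses equal $i$. Each requirement has conditional probability at least $\frac12K^{-a}q_{\min}^b$. Afterwards $W_{N+L}\le e^{-\alpha\gamma}/2$. Since $\varepsilon_n$ is nonincreasing, we also have $\varepsilon_{N+L}T_{N+L}\le C_0+2L$.

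*Outweighing the old counts.* Require that the next $\lceil T_{N+L}/\zeta'\rceil$ groups are ineffective. Since $1-\varepsilon\ge e^{-2\varepsilon}$ for $\varepsilon\le1/2$, this has conditional probability at least $\exp(-2(C_0+2L)/\zeta'-1)$.

*Escaping.* Every later effective group occurs at an iteration $t\ge T_{N+L}/\zeta'$. As long as the lead has stayed at least $\gamma$, we have $B_i(t)\le T_{N+L}/t+\zeta'\le2\zeta'$. If $t$ is good, the hypotheses of (12) hold. Apply Lemma 2 from time $N+L$, stopping just before the first effective group whose iteration is not good. It gives collapse or $E_N$ with conditional probability at least $1/2$.

The product of these bounds proves (13). ∎

### A.4 The exponential upper bound

*Proof of Theorem 3(2).* In this proof put $\mu=2\log(4g)$ and $\alpha=\mu/h\ge1$. The hypothesis says $\log K\ge2\mu\alpha$. Since $g\ge2$, we have $e^\mu-1=16g^2-1\ge4g\mu$.

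Let $H=\alpha^{-1}\log\sum_ve^{\alpha x_v}$ and $\omega_v=e^{\alpha(x_v-H)}$. The function $H$ increases in each coordinate. Keeping only the contribution of one correct root rollout gives

$$\mathbb E_n(H_{n+1}-H_n)\ge\frac1\alpha\sum_vp_v\log\big(1+\omega_v(e^\mu-1)\big).\tag{14}$$

We show that the right side is at least $2gh/K$.

Suppose first that $\omega_v\le e^{-\mu}$ for all $v$. The probability vectors $p$ and $\omega$ are ordered in the same way, so $\sum_vp_v\omega_v\ge1/K$. Since $\log(1+u)\ge u/2$ on $[0,1]$, the right side of (14) is at least $h(e^\mu-1)/(2\mu K)\ge2gh/K$.

Otherwise some mode $i$ has $\omega_i>e^{-\mu}$. The power mean inequality gives

$$\frac1{p_i}=\sum_ve^{x_v-x_i}\le K\Big(\frac1{K\omega_i}\Big)^{1/\alpha}\le K\Big(\frac{e^\mu}K\Big)^{1/\alpha}\le Ke^{-\mu}.$$

Since $\log(2-e^{-\mu})\ge1/2$, the term $v=i$ in (14) is at least $he^\mu/(2\mu K)\ge2gh/K$.

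The mean logit rises by exactly $gh/K$ per group. By the strong law, $\liminf_n(H_n-\bar x_n)/n\ge gh/K$. To finish, use $x_{\max}\ge H-\alpha^{-1}\log K$ and $\min_vp_v\le e^{\bar x-x_{\max}}$. ∎

### A.5 Stability of runner-up replay

Assume $b\ge a$. We may also assume $12K^9e^{-\lambda\delta}<1$, since otherwise (5) is trivial. In particular, $\delta>gh$. Define

$$\varphi(d)=\min\{1,e^{\lambda(d-\delta)}\},\qquad U_j=j^{-8}\varphi(d_j),\qquad U=\max_jU_j.$$

Rule (4) chooses $J$ with $U_J=U$. In each one-step calculation, we label the modes by their ranks before the update.

**Lemma 5.** *Almost surely, the gap between the two largest logits is at most $2\delta$ for all large $n$.*

*Proof.* Suppose the gap is at least $\delta$. Then $d_2\ge\delta$, so $U_2=2^{-8}>U_j$ for $j\ge3$. Since $e^{\lambda d_1}\le K$, we also have $U_1\le Ke^{-\lambda\delta}<2^{-8}$. Thus $J=2$.

The runner-up gains at least $bh$. The leader gains at most $ah\le bh$, and remains the leader because $\delta>gh$. So the gap does not increase. It falls by at least $h$ if some correct root rollout misses the leader. While the gap is at most $D$, this has probability at least $1/(1+e^D)$. The gap therefore falls below $\delta$ almost surely.

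From below $\delta$, one update can raise the gap to at most $\delta+gh\le2\delta$. From $\delta$ or above, it cannot increase. ∎

Now define the potential

$$V(x)=\sum_{j=1}^Kj^{-8}\Phi(d_j),\qquad\Phi(d)=\int_{-\infty}^d\varphi(u)\,du.$$

It is nonnegative and has bounded increments.

**Proposition 3.** *If the gap between the two largest logits is at most $2\delta$, then*

$$\mathbb E_nV(x_{n+1})-V(x_n)\le bh\Big(-\frac U6+2Ke^{-\lambda\delta}\Big).\tag{15}$$

*Proof.* Put $\vartheta=e^{\lambda gh}=e^{0.01}$. Let $m\in[0,gh]$ be the increment of the smooth maximum $M$ in (3). Since $\sum_je^{-\lambda d_j}=1$,

$$m=\frac1\lambda\log\Big(1+\sum_je^{-\lambda d_j}(e^{\lambda hZ_j}-1)\Big)\le\vartheta h\sum_je^{-\lambda d_j}Z_j.$$

Hence $\mathbb E_nm\le\vartheta h(ap_1+be^{-\lambda d_J})$.

The weights $j^{-8}$ decrease with rank, while the values $\Phi(d_j)$ increase. By the rearrangement inequality, keeping the old ranks after the update can only overestimate $V$. Also, $\log\varphi$ is $\lambda$-Lipschitz and $|m-hZ_j|\le gh$. The mean value theorem therefore gives

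$$\Phi(d_j+m-hZ_j)-\Phi(d_j)\le\varphi(d_j)\big(\vartheta m-\vartheta^{-1}hZ_j\big).$$

Multiply by $j^{-8}$, sum, and take expectations to obtain

$$\frac\vartheta h\big(\mathbb E_nV(x_{n+1})-V(x_n)\big)\le a\sum_jU_j(\vartheta^3p_1-p_j)+\vartheta^3be^{-\lambda d_J}\sum_jU_j-bU.\tag{16}$$

We have $\sum_jU_j\le KU\le Ke^{\lambda(d_J-\delta)}$. So the middle term is at most $\vartheta^3bKe^{-\lambda\delta}$.

For the first term, let $k$ be the number of ranks with $d_j<\delta$. For $j\le k$ we have $p_1\le e^\delta p_j$, and thus

$$\sum_{j\le k}U_j(\vartheta^3p_1-p_j)\le(\vartheta^3e^\delta-1)U\le(e^{0.05}-1)U.$$

The same comparison and the assumption on the gap give $p_1\le e^{2\delta}/\max\{2,k\}$. If $k<K$, then $U\ge U_{k+1}=(k+1)^{-8}$, and

$$\sum_{j>k}U_j\le(k+1)^{-8}+\frac{(k+1)^{-7}}7\le\frac{k+8}7\,U.$$

Since $(k+8)/\max\{2,k\}\le5$, the ranks $j>k$ contribute at most $\frac57e^{0.07}U$ to the first sum in (16).

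Finally, $e^{0.05}-1+\frac57e^{0.07}<0.82$ and $a\le b$. The right side of (16) is therefore at most $-0.18\,bU+\vartheta^3bKe^{-\lambda\delta}$, which implies (15). ∎

*Proof of Theorem 4.* By Lemma 5, inequality (15) holds for all large $n$. Sum it over $n$, and use $V\ge0$ and the strong law. Almost surely,

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}U(x_n)\le12Ke^{-\lambda\delta}.$$

If $\max_vp_v/\min_vp_v>e^\delta$, then $d_K>\delta$ and $U\ge K^{-8}$. This proves (5). ∎

### A.6 Stored probabilities and clipping

*Proof of Proposition 1.* Let $\widehat A^+$ be the advantage of a correct response. The advantages of the root rollouts sum to $-b\widehat A^+$, so the modified update is

$$\frac\eta G\Big[\sum_{\rm roots}\widehat A_\ell e_{Y_\ell}+\widehat A^+\sum_{\rm replays}\tilde\rho_\ell e_{Y_\ell}+\widehat A^+\sum_{\rm replays}(1-\tilde\rho_\ell)\,\pi\Big].\tag{17}$$

These increments are bounded. Below, $c$ and $C$ denote positive constants independent of $n$.

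In a regular group, the expected increment of $x_v$ is at least $h(ap_v-b\delta_{\rm clip}\pi_v)\ge0$. An irregular group has probability at most $rF_n$. So the expected increment of $x_v$ in an effective group is at least $-CF_n$.

Let $K_-$ be the number of incorrect responses, and put $I=\log\sum_{j\text{ incorrect}}e^{\theta_j}$. The first two terms of (17) never raise $I$. With probability at least $1/K_-$, the group contains a most probable incorrect response. The first term then lowers its logit by at least $h$, and so lowers $I$ by at least $(1-e^{-h})/K_-$. The last term raises $I$ by at most $CF_n$. Thus the expected increment of $I$ is at most $-c+CF_n$.

On the event $F_n\to0$, the strong law now shows that $F_n/\pi_{n,v}=e^{I_n-x_{n,v}}$ decays exponentially for every $v$. The same follows for $F_n$.

Consider the wait that begins at $T_n$, during which the policy is constant. It ends within $n$ iterations with probability at most $nrF_n$. If it lasts longer, the probability that it ends before a further record of $v$ has been stored is at most $rF_n/\pi_{n,v}$. Outside these events, every mode has a record with the current probability and an index of at least $T_n+n$. The records from before $T_n$ have total retrieval weight at most $Ce^{T_n/\tau_{\rm rec}}$.

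Given $\mathcal G_n$, the next effective group therefore contains a ratio other than one with probability at most

$$nrF_n+\sum_v\frac{rF_n}{\pi_{n,v}}+Ce^{-n/\tau_{\rm rec}}.$$

This is almost surely summable on the event $F_n\to0$. The conditional Borel–Cantelli lemma proves the first assertion.

For each $N$, couple the modified process with a copy that sets every ratio to one after the $N$th effective group. From then on the copy follows (1), so it satisfies the almost sure conclusions of Theorems 1–4. Almost every path with $F_n\to0$ coincides with one of these countably many copies. ∎
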